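# Muon-type Methods with Inexact LMO Drive the Momentum to Rank One

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian and Richtárik (2026) proved that Muon-type methods with an inexact linear minimization oracle (LMO) converge even in the degenerate case, where singular values of the rescaled momentum approach zero. We ask whether this case arises on benign problems, and show that the method itself produces it on every sufficiently smooth, strongly convex objective. For stochastic Muon on $m\times n$ matrices, $2\le m\le n$, with small steps and an accurate LMO, every lower bound on the rescaled singular values fails, unless the starting point lies in a set of codimension at least $m(m+1)/2-1$. This codimension is sharp. With full gradients, small adaptive steps and an arbitrarily small random perturbation of the LMO, the momentum almost surely becomes nearly rank one, from every starting point. Its relative distance to rank one is eventually of the order of the stepsize factor plus the inexactness, with a dimension-free constant. For a general semialgebraic norm, the normalized momentum ends up near the extreme points of the dual ball.

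## 1 Introduction

We study Muon-type methods for the problem
$$
\min_{X\in\mathcal S}\ \{f(X):=\mathbb E_{\xi\sim\mathcal D}[f_\xi(X)]\},
$$
where $\mathcal S$ is a finite-dimensional space with inner product $\langle\cdot,\cdot\rangle$ and Euclidean norm $\|\cdot\|_F$. These methods use a second norm $\|\cdot\|$, with dual $\|\cdot\|_\star$, and move along a solution of the LMO
$$
D^k\in\arg\min\{\langle M^k,D\rangle:\|D\|\le1\},
$$
where $M^k$ is the momentum. Muon (Jordan et al., 2024) corresponds to the *spectral case*: $\mathcal S=\mathbb R^{m\times n}$ with $2\le m\le n$, and $\|\cdot\|$ is the spectral norm. Scion (Pethick et al., 2025) and Gluon (Riabinin et al., 2025) allow other norms and several layers.

In practice the LMO is solved by a polynomial iteration such as Polar Express (Amsel et al., 2025), whose distance to $D^k$ is governed by
$$
\ell(M):=\sigma_m(M)/\|M\|_F .
$$
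We call the momentum *degenerate* when $\ell(M^k)$ is small. This includes exact rank deficiency, where $D^k$ is not unique. For such solvers, the uniform error bounds of Shulgin et al. (2025) and Kim and Oh (2026) require the positive rescaled singular values to stay away from zero. Qian and Richtárik (2026) removed this requirement by measuring the error in the objective of the LMO; see also Choudhury et al. (2026). We use their Assumption 2.1 with $\epsilon_1=0$.

**Assumption 1.1.** For some $\delta\in[0,1)$, the computed direction satisfies
$$
\|\hat D^k\|\le1+\delta,\qquad\langle M^k,\hat D^k\rangle\le-(1-\delta)\|M^k\|_\star .
$$

By their Propositions B.1 and B.2, Polar Express applied to $M^k/\|M^k\|_F$ can meet any prescribed $\delta>0$ on all inputs. The assumption therefore lets us follow the method after its momentum has become degenerate.

### 1.1 Where does degeneracy come from?

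Three observations leave the origin of degeneracy unclear.

(1) The existing evidence does not separate the method from the problem. Qian and Richtárik construct degenerate matrices by hand, and Magakyan et al. (2026) measure momentum spectra in language models. Other analyses avoid a lower bound on $\ell(M^k)$ (Li and Tan, 2026; Peng et al., 2026), which does not tell us whether one holds.

(2) Gradient descent is typically non-degenerate. On a generic strongly convex quadratic with a small stepsize, its gradient aligns with the bottom eigenvector of the Hessian, and this eigenvector is a matrix of full rank.

(3) On $f(X)=\frac12\|X\|_F^2$, Muon reduces all singular values at the same speed, so the small ones reach zero first (see Gonon et al., 2026). This relies on fixed singular vectors. A general Hessian rotates them, and can regenerate a singular value that has vanished.

This leads to the following question.

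*On a well-conditioned problem, can Muon stay non-degenerate, and if not, how degenerate does its momentum become?*

### 1.2 Contributions

1. We prove that stochastic Muon becomes degenerate from almost every starting point, while the momentum is still bounded away from zero. Our bound on the dimension of the exceptional set is sharp (Theorem 3.2).

2. With full gradients and a small random perturbation of the LMO, we prove that the momentum becomes and stays nearly rank one (Theorem 4.2). No genericity of the Hessian or the starting point is needed. For quadratics we also give an explicit non-asymptotic bound (Theorem 4.4).

3. We extend the collapse to all semialgebraic norms (Theorem 5.1). In layer-wise Muon, the momentum concentrates on one rank-one matrix in one layer.

These results concern strongly convex objectives, small steps and accurate solvers. They make no claim about coarse five-step solvers or about neural network losses.

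## 2 The mechanism behind the degeneracy

**Assumption 2.1.** The function $f$ is $C^3$ and $\mu I\preceq\nabla^2f\preceq\Lambda I$ with $\mu>0$. We set $\kappa:=\Lambda/\mu$ and fix $L$ such that $\|\nabla f(X)-\nabla f(Y)\|_\star\le L\|X-Y\|$ for all $X,Y$.

Let $X^*$ be the minimizer, $H:=\nabla^2f(X^*)$ and $|E|^2:=\langle E,HE\rangle$. For $E\ne0$ define
$$
\Phi(E):=\ln\frac{|E|}{\|E\|},\qquad\Gamma(E):=\frac{\|HE\|_\star\|E\|}{|E|^2}-1\ge0 .
$$

We first describe the idea informally. Let $f$ be quadratic, and let $E=X-X^*$ move continuously along the exact LMO direction. Then $\ln|E|$ decreases at rate $\|HE\|_\star/|E|^2$, while $\ln\|E\|$ decreases at rate at most $1/\|E\|$. Hence $\dot\Phi\le-\Gamma/\|E\|$.

At a zero of $\Gamma$, the normalized gradient is a critical point of the strictly convex function $G\mapsto\langle G,H^{-1}G\rangle$ on the dual unit sphere, and the dynamics favor its larger values. A strictly convex function has no local maximum inside a segment, so only extreme points of the dual ball can be stable. For the nuclear norm, these are the matrices of rank one.

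The monotonicity of such Rayleigh quotients is known for homogeneous flows (Hynd and Lindgren, 2017), as is the description of their limiting profiles as nonlinear eigenvectors (Bungert and Burger, 2020). Using noise to leave unstable sets goes back to Pemantle (1990); see also Benaïm (1999). The closest nonsmooth results are those of Davis, Drusvyatskiy and Jiang (2021) and Bianchi et al. (2024). They use vanishing stepsizes and assume that saddles lie on active manifolds. We treat every Hessian, a constant stepsize factor, momentum and adversarial LMO errors. Our inequality (13) is a quantitative form of the aiming condition of Davis, Drusvyatskiy and Jiang.

## 3 Degeneracy of Muon in the stochastic case

> **Algorithm 1: Muon-type method with inexact LMO**
>
> **Input:** $X^0\ne X^*$ and $\beta\in[0,1)$. Set $\alpha:=1-\beta$ and $M^{-1}:=g^0$.
>
> **For** $k=0,1,2,\dots$
> 1. **Option 1:** $g^k=\nabla f_{\xi^k}(X^k)$, $t_k=\eta$, and $s=0$.
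>    **Option 2:** $g^k=\nabla f(X^k)$, $t_k=h\|g^k\|_\star/L$ with $h>0$, and $s\ge0$.
> 2. Set $M^k=\beta M^{k-1}+\alpha g^k$.
> 3. Compute any $\hat D^k$ satisfying Assumption 1.1.
> 4. Draw a perturbation $\zeta^k$ and set $X^{k+1}=X^k+t_k(\hat D^k+s\zeta^k)$.

Option 1 is Algorithm 1 of Qian and Richtárik with one layer. Its direction is not perturbed.

**Assumption 3.1.** The samples $\xi^k$ are independent, and the stochastic gradients are unbiased with uniformly bounded variance, possibly zero.

**Theorem 3.2.** Consider Option 1 in the spectral case under Assumptions 1.1, 2.1 and 3.1. There is a set $\mathcal N$, depending only on $f$, of Hausdorff dimension at most
$$
mn-\frac{m(m+1)}2+1,
$$
with the following property. For every $X^0\notin\mathcal N$ and $l>0$ there are $c,T>0$ such that at least $c/\eta$ of the first $T/\eta$ iterations satisfy
$$
\ell(M^k)<l\quad\text{and}\quad\|M^k\|_F\ge c,
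$$
with probability tending to one as $\delta,\ \alpha,\ \eta/\alpha\to0$.

The set $\mathcal N$ has measure zero. The parameters $\eta\asymp K^{-3/4}$ and $\alpha\asymp K^{-1/2}$ of Qian and Richtárik's Corollary 3.7 are covered. For these parameters and an exact LMO, no lower bound on $\ell(M^k)$ is independent of the horizon $K$.

The dimension bound is attained. If $f(X)=\frac12\|X\|_F^2$, the gradients and the LMO are exact, and $X^0$ is a multiple of a matrix with orthonormal rows, then the method runs along the line through $X^0$.

## 4 Rank-one collapse in the full-gradient case

For $\beta=s=0$, Option 2 is Algorithm 2 of Qian and Richtárik with a damped stepsize. The last example shows that a statement about every starting point needs something to break symmetry.

**Assumption 4.1.** The $\zeta^k$ are copies of a random element $\zeta$, each independent of everything computed before it. We have $\|\zeta\|\le1$, $\mathbb E\zeta=0$, and $\mathbb E|\langle B,\zeta\rangle|\ge a\|B\|_F$ for some $a>0$ and all $B$.

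A matrix of independent random signs divided by $\sqrt{mn}$ is an example. The perturbed direction is itself an inexact LMO, with inexactness $\delta+s$. We write
$$
\omega:=\delta+\frac h{1-\beta}.
$$

**Theorem 4.2.** Consider Option 2 in the spectral case under Assumptions 1.1, 2.1 and 4.1. There is $s_0>0$ such that for every $s\in(0,s_0]$ there is $\omega_0>0$ with the following property. If $\omega\le\omega_0$, then for every $X^0\ne X^*$, almost surely,
$$
\limsup_{k\to\infty}\frac{\big(\sum_{i\ge2}\sigma_i(M^k)^2\big)^{1/2}}{\|M^k\|_F}\le60\,\kappa^{3/2}\,\omega. \tag{1}
$$

The thresholds $s_0$ and $\omega_0$ depend on $f$, $L$ and the law of $\zeta$, but not on $X^0$ or the solver. The bound (1) involves neither the dimension nor $s$.

The perturbation serves only to leave unstable directions. For quadratic $f$, (1) also holds with $s=0$ and small $\omega$ when $X^0-X^*$ lies in a certain nonempty open cone (Appendix C.4). We do not know whether $s=0$ suffices for almost every starting point.

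The order in $h$ cannot be improved. Take $f(X)=\frac12\|X\|_F^2$, $L=m\ge3$, $\beta=0$, and an exact LMO with orthonormal rows. Weyl's inequality gives
$$
\sigma_2(M^k)+\sigma_2(M^{k+1})\ge\sigma_3(M^{k+1}-M^k)\ge(1-s)h\|M^k\|_F/m .
$$

**Corollary 4.3.** In the setting of Theorem 4.2, suppose the solver is only known to satisfy Assumption 1.1 on inputs with $\ell(M)\ge l$. If $60\kappa^{3/2}\omega<l$, then almost surely it receives an input with $\ell(M^k)<l$.

The collapse also brings $\|M^k\|_\star^2/\|M^k\|_F^2$ close to its minimum value $1$ when $\omega$ is small. Davis and Drusvyatskiy (2025) explain the one-step advantage of spectral updates by a large value of this ratio for the gradient. In our setting, the method eventually removes that property.

### 4.1 An explicit bound for quadratic objectives

Let $\psi(G):=1-\sigma_1(G)/\|G\|_\star$ be the share of the nuclear norm outside the top singular value.

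**Theorem 4.4.** Consider Option 2 in the spectral case under Assumptions 1.1, 2.1 and 4.1, with $f$ quadratic. Let $\omega\le1/32$, $0<s\le1/8$ and $\chi:=L/\mu$. Then for all $X^0\ne X^*$ and $K\ge1$,
$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\sqrt{\psi(\nabla f(X^k))}\le\frac{\chi^{3/2}}{as}\left(\frac{\ln\chi}{Kh^{3/2}}+\frac{48\,\omega}{\sqrt h}\right).
$$

For fixed $\beta$ and $\delta\le h=K^{-1/2}$, the bound is $\mathcal O(K^{-1/4}/s)$. Thus polynomially many iterations suffice for most gradients to be nearly rank one, and $s$ may tend to zero with $K$.

## 5 General norms and the layer-wise case

A norm is *semialgebraic* if its unit ball is a semialgebraic set. Examples are the spectral norm, the $\ell_\infty$ norm and their weighted maxima over layers.

**Theorem 5.1.** Consider Option 2 with a semialgebraic norm under Assumptions 1.1, 2.1 and 4.1. For every $\epsilon>0$ there is $s_0>0$ such that for every $s\in(0,s_0]$ there is $\omega_0>0$ with the following property. If $\omega\le\omega_0$ and $X^0\neq X^*$, then almost surely, for all large $k$, the point $M^k/\|M^k\|_\star$ is within Euclidean distance $\epsilon$ of an extreme point of the dual unit ball.

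For sign descent, the momentum concentrates on a single coordinate. For Muon with layer radii in fixed ratios $c_1,\dots,c_p$, the norm is $\max_i\|X_i\|_2/c_i$. The extreme points of its dual ball are supported on one layer and have rank one there. The Hessian may couple the layers arbitrarily.

# Appendix

The letters $C,c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $f$, $L$, the norm and the law of $\zeta$.

## A Some propositions

Let $\mathbb S:=\{W:\|W\|=1\}$, with distances measured in $|\cdot|$. Define
$$
J(G):=\{D:\|D\|\le1,\ \langle G,D\rangle=\|G\|_\star\},\qquad\operatorname{res}(W):=\min_{D\in J(HW)}\|W-D\|_F .
$$
The *critical set* is
$$
\mathcal C:=\{W\in\mathbb S:\Gamma(W)=0\}=\{W\in\mathbb S:W\in J(HW)\}.
$$
A point $W\in\mathcal C$ is *unstable* if there are $W_j\to W$ in $\mathbb S$ with $\Phi(W_j)<\Phi(W)$ and $\operatorname{res}(W_j)\to0$. A connected component of $\mathcal C$ is *stable* if it has no unstable point.

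**Proposition A.1.** For a semialgebraic norm, $\mathcal C$ has finitely many components. Each is compact, and $\Phi$ is constant on each.

*Proof.* The set $\mathcal C$ is compact and semialgebraic. It therefore has finitely many components, each connected by continuous paths that are $C^1$ outside finitely many points (Bochnak et al., 1998, Chapter 2). On such a path,
$$
\langle HW(t),W(t')\rangle\le\|HW(t)\|_\star=\langle HW(t),W(t)\rangle .
$$
The left side is maximal at $t'=t$, so $\langle HW(t),\dot W(t)\rangle=0$. Hence $|W(t)|$ is constant. ∎

**Proposition A.2.** If $W\in\mathcal C$ is not unstable, then $G_0:=HW/\|HW\|_\star$ is an extreme point of the dual unit ball. In the spectral case, $G_0=uv^\top$ for unit vectors $u,v$, and
$$
W=uv^\top+Y,\qquad u^\top Y=0,\quad Yv=0,\quad\|Y\|\le1-1/\kappa. \tag{2}
$$

*Proof.* Let $Q(G):=\langle G,H^{-1}G\rangle$. Since $\langle G_0,W\rangle=1$, we have $H^{-1}G_0=Q(G_0)W$, and so
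$$
Q(G)-Q(G_0)=2Q(G_0)\langle W,G-G_0\rangle+Q(G-G_0). \tag{3}
$$
If $0<\|G\|_\star\le1$, then $Q(G)\le\|H^{-1}G\|$. This gives $\Phi(H^{-1}G)\le-\frac12\ln Q(G)$, with equality at $G_0$. Consequently $W$ is unstable whenever there are $G_\tau\to G_0$ in the dual ball with $Q(G_\tau)>Q(G_0)$, and $D_\tau\in J(G_\tau)$ with $D_\tau\to W$.

Suppose $G_0\pm B$ lie in the dual ball and $B\ne0$. Then $\langle G_0\pm B,W\rangle\le1$ forces $\langle B,W\rangle=0$. By (3), the choice $G_\tau=G_0+\tau B$, $D_\tau=W$ shows that $W$ is unstable. Hence $G_0$ is extreme.

In the spectral case this means $G_0=uv^\top$, and $W\in J(G_0)$ gives (2) except for the bound on $\|Y\|$. Suppose $Y\ne0$, with top singular vectors $u',v'$. Put
$$
G_\tau=(u\cos\tau+u'\sin\tau)(v\cos\tau+v'\sin\tau)^\top .
$$
Applying the same two plane rotations to $W$ gives $D_\tau\in J(G_\tau)$ with $D_\tau\to W$. We have $\langle W,G_\tau-G_0\rangle=-(1-\|Y\|)\sin^2\tau$ and $\|G_\tau-G_0\|_F^2=2\sin^2\tau$. By (3),
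$$
Q(G_\tau)-Q(G_0)\ge2\sin^2\tau\left(\frac1\Lambda-\frac{1-\|Y\|}\mu\right).
$$
If $\|Y\|>1-1/\kappa$, this is positive and $W$ is unstable. ∎

## B Proof of Theorem 3.2

For $G$ of rank $m$, let $P(G):=(GG^\top)^{-1/2}G$. This is the gradient of the nuclear norm and the only element of $J(G)$. On the open set $\mathcal U:=\{X:\operatorname{rank}\nabla f(X)=m\}$, consider the flow
$$
\dot X=-P(\nabla f(X)).
$$
Let $\mathcal N$ consist of $X^*$ and all $X^0\in\mathcal U$ for which $\ell(\nabla f(X(t)))$ has a positive lower bound on the maximal interval $[0,t_*)$. In Steps 1–3 we fix such a bound $l$, and constants may depend on it.

**Step 1: rescaling.** We have
$$
\tfrac{d}{dt}f(X(t))=-\|\nabla f\|_\star\le-\sqrt{2\mu(f-f(X^*))}.
$$
Hence $t_*-t\le C\|X(t)-X^*\|$. The path has unit speed, so it converges to a point outside $\mathcal U$. Since $\ell\ge l$, that point is $X^*$.

Set $\theta=-\ln(t_*-t)$ and $w=e^\theta(X-X^*)$. Then $c\le\|w\|\le1$, and
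$$
w'=w-D,\qquad D=P\big(e^\theta\nabla f(X^*+e^{-\theta}w)\big). \tag{4}
$$
As a function of $w$, the argument of $P$ equals $Hw+\mathcal O(e^{-\theta})$ in $C^1$ on bounded sets. For large $\theta$ it follows that
$$
\big(\|Hw\|_\star-\tfrac12|w|^2\big)'=-|w-P(Hw)|^2+\mathcal O(e^{-\theta}).
$$
Thus $|w-P(Hw)|^2$ is integrable. It is also Lipschitz in $\theta$, so it tends to zero. Therefore $w$ approaches the compact set
$$
\mathcal E_l:=\{W:W=P(HW),\ \ell(HW)\ge l\}.
$$
Finally, expanding $(w-w')(w-w')^\top=I$ shows that $Z:=ww^\top-I$ satisfies
$$
Z'=Z+w'w'^\top. \tag{5}
$$

**Step 2: a cone condition.** Let $W\in\mathcal E_l$. The derivative $dP(HW)$ is a Hessian of the nuclear norm, so it is symmetric and positive semidefinite. Since $P(GO)=P(G)O$ for orthogonal $O$, its range is the whole tangent space
$$
\mathcal T_W=\{\Delta:\Delta W^\top+W\Delta^\top=0\}
$$
of the manifold $\{W:WW^\top=I\}$. If $\Delta\in\mathcal T_W$ and $dP(HW)[H\Delta]=0$, then $H\Delta\perp\mathcal T_W$, so $|\Delta|=0$. By compactness there are $b\in(0,1)$ and $0<c_0\le1/(2\sqrt\Lambda)$ such that, for all $W\in\mathcal E_l$,
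$$
\|\Delta W^\top+W\Delta^\top\|_F\le2c_0|\Delta|\ \Longrightarrow\ \langle H\Delta,dP(HW)[H\Delta]\rangle\ge2b|\Delta|^2. \tag{6}
$$

Let $w,\tilde w$ solve (4) and stay within $\epsilon$ of $\mathcal E_l$ for all $\theta\ge j$, where $e^{-j}\le\epsilon$. Put $\Delta=w-\tilde w$, $d=|\Delta|$ and $z=\|Z-\tilde Z\|_F$. We claim that, for small $\epsilon$,
$$
z(j)\le c_0\,d(j). \tag{7}
$$

Suppose not. We always have $z=\mathcal O(\epsilon)$. So, as long as $z\ge c_0d$, both solutions are within $\mathcal O(\epsilon)$ of a common $W\in\mathcal E_l$, and
$$
Z-\tilde Z=\Delta W^\top+W\Delta^\top+\mathcal O(\epsilon d),\qquad\Delta'=\Delta-dP(HW)[H\Delta]+\mathcal O(\epsilon d). \tag{8}
$$
Since $w',\tilde w'=\mathcal O(\epsilon)$, equation (5) gives $z'\ge z-C\epsilon d\ge(1-b/2)z$.

At a first time with $z=c_0d$, (6) and (8) would give $d'\le(1-b)d$. The ratio $z/d$ would then have positive derivative, which is impossible at such a time. Hence $z>c_0d$ forever and $z$ grows exponentially. This contradicts $z=\mathcal O(\epsilon)$ and proves (7).

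**Step 3: dimension.** Let $\mathcal A_{l,j}$ be the set of values $w(j)$ of the solutions in Step 2. Take two of its points within $2\epsilon$ of some $W\in\mathcal E_l$. By (7) and the first identity in (8), the component of their difference normal to $\mathcal T_W$ has norm
$$
\tfrac12\|\Delta W^\top+W\Delta^\top\|_F\le c_0|\Delta|\le\tfrac12\|\Delta\|_F .
$$
So $\mathcal A_{l,j}$ is covered by finitely many Lipschitz graphs over spaces of dimension $mn-m(m+1)/2$.

By Step 1, every point of $\mathcal N\setminus\{X^*\}$ lies on a backward orbit of $X^*+e^{-j}\mathcal A_{l,j}$ for some integers $j$ and $1/l$. The flow is locally Lipschitz in time and position, so taking orbits adds at most one to the dimension.

**Step 4: the algorithm.** Let $X^0\in\mathcal U\setminus\mathcal N$ and $l>0$. Choose $T\in(0,t_*)$ with $\ell(\nabla f(X(T)))<l/2$. Put $e_k=\|M^k-\nabla f(X^k)\|_\star$. Under our assumptions, Qian and Richtárik (2026, Appendix C) prove
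$$
\mathbb Ee_k\le C(\beta^k+\sqrt\alpha+\eta/\alpha),
$$
where $C$ also depends on the variance. Hence $\eta\sum_{k\le T/\eta}\mathbb Ee_k\to0$.

For any $G$, Assumption 1.1 and the triangle inequality give
$$
\langle G,\hat D^k\rangle\le-(1-\delta)\|G\|_\star+2\|M^k-G\|_\star. \tag{9}
$$
Take a compact neighborhood of $X([0,T])$ in $\mathcal U$. The LMO has a unique solution there. By (9) and compactness, for every $\epsilon>0$ there is $C_\epsilon$ such that
$$
\|\hat D^k+P(\nabla f(X^k))\|\le\epsilon+C_\epsilon(\delta+e_k)
$$
while $X^k$ is in this neighborhood. The method is thus an Euler scheme whose accumulated perturbation vanishes in probability. The discrete Gronwall inequality, applied up to the exit time, yields
$$
\max_{k\le T/\eta}\|X^k-X(k\eta)\|\to0\quad\text{in probability}.
$$

For $k\eta$ in a short fixed interval ending at $T$, the gradient is therefore close to $\nabla f(X(T))\ne0$. By Markov's inequality, with probability tending to one, $e_k$ is below any fixed tolerance for at least half of these $k$. This proves the assertion.

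If $X^0\notin\mathcal U\cup\{X^*\}$, then $\ell(\nabla f(X^0))=0$. Steps have length at most $2\eta$, so the same argument applies on a short interval starting at $0$. ∎

## C Proofs for the full-gradient case

Write
$$
E^k=X^k-X^*,\qquad G^k=HE^k,\qquad W^k=\frac{E^k}{\|E^k\|},\qquad\gamma_k=\frac{t_k}{\|E^k\|},\qquad S^k=\hat D^k+s\zeta^k .
$$
We always assume $\omega\le1/32$ and $s\le1/8$, so $\|S^k\|\le2$. Note that $\|HE\|_\star\le L\|E\|$ and $|E|^2\le L\|E\|^2$.

### C.1 A technical lemma

**Lemma C.1.** There is a deterministic $k_0$, equal to $0$ for quadratic $f$, such that for all $k\ge k_0$,
$$
\begin{gathered}
\|M^k-G^k\|_\star\le6\omega\|G^k\|_\star,\qquad\langle G^k,\hat D^k\rangle\le-(1-12\omega)\|G^k\|_\star,\\
\tfrac h2\|G^k\|_\star\le Lt_k\le2h\|G^k\|_\star .
\end{gathered}\tag{10}
$$
Moreover, $ch\le\gamma_k\le2h$ and
$$
\Phi(W^{k+1})\le\Phi(W^k)-\tfrac12\gamma_k\Gamma(W^k)+24\omega\gamma_k+N_k, \tag{11}
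$$
where
$$
N_k:=\gamma_ks\frac{\langle HW^k,\zeta^k\rangle}{|W^k|^2}+1-\|W^k+\gamma_ks\zeta^k\| .
$$

*Proof.* We have $\|g^{k+1}-g^k\|_\star\le2h\|g^k\|_\star$, so $g^k$ never vanishes. The ratio $q_k=\|M^k-g^k\|_\star/\|g^k\|_\star$ satisfies
$$
q_0=0,\qquad q_{k+1}\le\frac{\beta(q_k+2h)}{1-2h}.
$$
Since $h\le\alpha/4$, induction gives $q_k\le4h/\alpha$. Smoothness and (9) now give
$$
f(X^{k+1})\le f(X^k)-(1-8\omega-s-2h)t_k\|g^k\|_\star\le f(X^k)-\frac h{2L}\|g^k\|_\star^2 .
$$
Thus $X^k\to X^*$ at a deterministic linear rate. Choose $k_0$ so that $\|g^k-G^k\|_\star\le h\|G^k\|_\star$ for $k\ge k_0$. Then $\|M^k-G^k\|_\star\le(6h/\alpha)\|G^k\|_\star$. Together with (9), this gives (10) and the bounds on $\gamma_k$.

We drop the index $k$. Using $\ln(1+x)\le x$, the bound $\frac12t^2|S|^2\le4ht\|G\|_\star$, and the identity $t\|G\|_\star/|E|^2=\gamma(1+\Gamma)$, we get
$$
\ln\frac{|E+tS|}{|E|}\le-(1-16\omega)\gamma(1+\Gamma)+\gamma s\frac{\langle HW,\zeta\rangle}{|W|^2}.
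$$
The number $y=\|W+\gamma S\|-1$ satisfies $|y|\le2\gamma\le1/2$. Therefore
$$
\ln\frac{\|E+tS\|}{\|E\|}\ge y-y^2\ge\|W+\gamma s\zeta\|-1-\gamma(1+\delta+8h).
$$
Subtracting the two estimates gives (11). ∎

### C.2 Localization near a stable component

**Proposition C.2.** With the hypotheses and quantifiers of Theorem 5.1, almost surely $W^k$ eventually stays within $\epsilon$ of a single stable component of $\mathcal C$.

*Proof.* For $\|B\|_F=1$, the variable $\langle B,\zeta\rangle$ is bounded and its positive part has mean at least $a/2$. Hence there is $\nu>0$ with
$$
\mathbb P\big(\langle B,\zeta\rangle\ge\nu\|B\|_F\big)\ge\nu\quad\text{for all }B. \tag{12}
$$
Choose $A$ with $\|A\|_\star=1=\langle A,W^k\rangle$. Then
$$
N_k\le\gamma_ks\,\big\langle HW^k/|W^k|^2-A,\ \zeta^k\big\rangle .
$$
So $N_k\le Cs\gamma_k$ always, and $N_k\le0$ with conditional probability at least $\nu$. Also $|W^{k+1}-W^k|\le C\gamma_k$. Shrink $\epsilon$ so that the $\epsilon$-neighborhoods of the components have disjoint closures. All times below are at least $k_0$.

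**Step 1: trapping.** Outside the $\epsilon/2$-neighborhood of $\mathcal C$, the function $\Gamma$ has a positive lower bound. For small $\omega+s$, (11) shows that each step taken there lowers $\Phi$ by a fixed multiple of $\gamma_k$. An iterate at distance at least $\epsilon$ from $\mathcal C$ must therefore later enter the $\epsilon/2$-neighborhood. During this passage $\sum\gamma_k\ge c\epsilon$, so $\Phi$ falls by at least some $d>0$ independent of $\omega$ and $s$.

The set $\Phi(\mathcal C)$ is finite. Choose finitely many closed intervals $I$ of positive length, disjoint from it, such that every subinterval of $[\min\Phi,\max\Phi]$ of length $d$ contains one of them. For small $\omega+s$, (11) shows that $\Phi$ decreases whenever it lies in some $I$. Moreover, no step changes $\Phi$ by as much as the length of any $I$. So the condition $\Phi(W^k)<\max I$, once true, stays true.

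Each passage makes this condition true for a new $I$. There are thus only finitely many passages. Since steps are small, $W^k$ eventually stays in the $\epsilon$-neighborhood of one component. This holds for every realization and fixes $s_0$.

Now fix $s\in(0,s_0]$. We say that the method *can reach* a set if it does so within a bounded number of steps with conditional probability bounded below. The bounds may depend on the parameters, but not on the starting time or the past. Such moves can be concatenated.

**Step 2: descent.** Given $\rho>0$, for small $\omega$ the method can reach the $\rho$-neighborhood of $\mathcal C$ without increasing $\Phi$. Indeed, outside this neighborhood $\Gamma/2-24\omega$ has a positive lower bound. Each step with $N_k\le0$ then lowers the bounded function $\Phi$ by a fixed amount.

**Step 3: steering.** Put $b=\nu s\sqrt\mu$ and $r=b/32$. Suppose $\bar W\in\mathbb S$, $\operatorname{res}(\bar W)\le\nu s/2$ and $|W^k-\bar W|\le r$. We show that, given $\rho>0$, for small $\omega$ the method can reach the $\rho$-neighborhood of $\bar W$, uniformly in $\bar W$.

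The relations (10) are homogeneous, so we may assume $\|E^k\|=1$. For $j\ge k$ define
$$
T_j=\sum_{i=k}^{j-1}t_i,\qquad\Delta^j=E^j-(1-T_j)\bar W,\qquad\bar G^j=(1-T_j)H\bar W .
$$
Then $\Delta^{j+1}=\Delta^j+t_j(S^j+\bar W)$. Take $\bar D\in J(H\bar W)$ with $\|\bar D-\bar W\|_F\le\nu s/2$. While $T_j\le1/8$, we have $\|E^j\|\in[3/4,5/4]$ and $ch\le t_j\le Ch$. By (10),
$$
\langle H\Delta^j,\hat D^j+\bar D\rangle=\langle G^j-\bar G^j,\hat D^j+\bar D\rangle\le12\omega\|G^j\|_\star+\delta\|\bar G^j\|_\star\le C\omega .
$$
By (12), with conditional probability at least $\nu$ we have $\langle H\Delta^j,\zeta^j\rangle\le-\nu\|H\Delta^j\|_F$. Since $\|H\Delta\|_F\ge\sqrt\mu|\Delta|$, on this event
$$
|\Delta^{j+1}|^2\le|\Delta^j|^2-t_j\big(b|\Delta^j|-C\omega\big).
$$
As long as $|\Delta^j|\ge2C\omega/b$, this implies $|\Delta^{j+1}|\le|\Delta^j|-bt_j/4$. Along a run of these events, $T_j$ therefore stays at most $4r/b=1/8$. Within $C/h$ steps we obtain $|\Delta^j|<2C\omega/b$, and hence $|W^j-\bar W|<\rho$ for small $\omega$.

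**Step 4: escape.** Let a component $\mathcal C_0$ contain an unstable point $W$. Choose $\bar W\in\mathbb S$ with
$$
|\bar W-W|\le r/2,\qquad\operatorname{res}(\bar W)\le\nu s/2,\qquad\Phi(\bar W)<\Phi(W).
$$
Choose $\rho<\min\{r/2,\epsilon\}$ so small that every value of $\Phi$ within $\rho$ of $\bar W$ is below every value within $\rho$ of $\mathcal C_0$. Take $\omega$ small enough for Steps 2 and 3. Since $\mathcal C_0$ is compact and connected, each of its points is joined to $W$ by a chain in $\mathcal C_0$ with a bounded number of links, each of length at most $r/2$.

Start in the $\epsilon$-neighborhood $U$ of $\mathcal C_0$. By Step 2, the method can reach a point that is either outside $U$ or within $\rho$ of $\mathcal C_0$. In the second case, Step 3 takes it along a chain and then to within $\rho$ of $\bar W$. Step 2 next takes it within $\rho$ of $\mathcal C$ at a level too low for $\mathcal C_0$, and so outside $U$.

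Thus the method can reach the complement of $U$ from anywhere in $U$. The probability that it eventually stays in $U$ is zero. There are finitely many components, so Step 1 completes the proof. ∎

### C.3 Proof of Theorem 5.1

By Proposition C.2 and (10), $M^k/\|M^k\|_\star$ is eventually within $C(\epsilon+\omega)$ of $HW/\|HW\|_\star$ for some $W$ in a stable component. This is an extreme point by Proposition A.2. It remains to rescale $\epsilon$ and decrease $\omega_0$. ∎

### C.4 Proof of Theorem 4.2 and Corollary 4.3

Apply Proposition C.2 with a small $\epsilon$. Let $\lambda$ be the constant value of $|W|$ on the resulting stable component. On that component $HW$ has rank one and $\|HW\|_\star/|W|=\lambda$. Take $k$ large and drop the index. For small $\epsilon$ and $\omega$,
$$
\lambda/1.1\le\|G\|_\star/|E|\le1.1\lambda,\qquad\|G\|_\star\le1.2\|M\|_F .
$$

Let $\bar E$ be a nearest point to $E$, in $|\cdot|$, of the closed cone $\{E':\operatorname{rank}(HE')\le1\}$. Put
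$$
\Delta=E-\bar E,\qquad R=H\Delta,\qquad\bar G=H\bar E=\bar\sigma\,\bar u\bar v^\top,\qquad\Pi A=(I-\bar u\bar u^\top)A(I-\bar v\bar v^\top).
$$
Some point $W$ of the form (2) is within $\epsilon$ of $E/\|E\|$. Hence $|\Delta|\le\epsilon\|E\|$ and $\bar E/\|E\|=W+\mathcal O(\epsilon)$. It follows that $\bar u\bar v^\top=uv^\top+\mathcal O(\epsilon)$ and
$$
\bar E/\|E\|=\bar u\bar v^\top+\Pi Y+\mathcal O(\epsilon).
$$

The tangent space to the rank-one matrices at $\bar G$ is $\ker\Pi$. By optimality of $\bar E$, we have $\langle\Delta,A\rangle=0$ for all $A\in\ker\Pi$. Taking $A=R-\Pi R$ gives $|\Delta|^2=\langle\Delta,\Pi R\rangle$, and so
$$
\|\Pi R\|_\star\ge\|\Pi R\|_F\ge\sqrt\mu\,|\Delta| .
$$
Taking $A=\bar G$ gives $\langle R,\bar E\rangle=0$, and so, by (2),
$$
\langle R,\bar u\bar v^\top\rangle\ge-(1-1/\kappa)\|\Pi R\|_\star-C\epsilon|\Delta| .
$$
Since $\|G\|_\star\ge\langle G,\bar u\bar v^\top\rangle+\|\Pi G\|_\star$ and $\Pi G=\Pi R$, we conclude that
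$$
\|G\|_\star-\|\bar G\|_\star\ge\Big(\frac{\sqrt\mu}\kappa-C\epsilon\Big)|\Delta|\ge0. \tag{13}
$$

By (10) and (13),
$$
\langle R,\hat D\rangle\le-(\|G\|_\star-\|\bar G\|_\star)+13\omega\|G\|_\star .
$$
Also $s\langle R,\zeta\rangle\le Cs|\Delta|$ and $t^2|S|^2\le8ht\|G\|_\star$. Comparing the next iterate with the same $\bar E$ gives
$$
|\Delta^{k+1}|^2\le|\Delta+tS|^2\le|\Delta|^2-2t\Big(\frac{\sqrt\mu}\kappa-C\epsilon-Cs\Big)|\Delta|+34\,\omega t\|G\|_\star .
$$

Set $x_k=|\Delta^k|/|E^k|\le C\epsilon$ and $\tau_k=t_k/|E^k|$. Then $ch\le\tau_k\le2.2h\lambda/L$ and $|E^{k+1}|^2\ge(1-C\tau_k)|E^k|^2$. Divide the last display by $|E^k|^2$. Changing the denominator on the left to $|E^{k+1}|^2$ costs at most $C\tau_kx_{k+1}^2\le C\tau_k(\epsilon x_k+\omega^2)$. For small $\epsilon$, $s$ and $\omega$ we obtain
$$
x_{k+1}^2\le x_k^2-p_k(x_k-x_*),\qquad p_k:=\frac{\tau_k\sqrt\mu}\kappa,\qquad x_*:=\frac{40\kappa\omega\lambda}{\sqrt\mu}.
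$$
Equivalently,
$$
x_{k+1}^2-x_*^2\le(x_k-x_*)(x_k+x_*-p_k).
$$
Since $L\ge\mu$, we have $ch\le p_k\le x_*$. Thus $x_k\le x_*$ implies $x_{k+1}\le x_*$, and otherwise $x_k^2-x_*^2$ contracts by a fixed factor. Hence $\limsup x_k\le x_*$.

Finally, $\|R\|_F\le\sqrt\Lambda|\Delta|$ and (10) give
$$
\limsup_{k\to\infty}\frac{\|M^k-\bar G^k\|_F}{\|M^k\|_F}\le1.2\,(44\kappa^{3/2}+6)\,\omega\le60\kappa^{3/2}\omega .
$$
As $\bar G^k$ has rank one, (1) follows from the Eckart–Young theorem.

For Corollary 4.3, replace the solver by an exact LMO on inputs with $\ell(M)<l$. By (1), the modified run meets such an input almost surely. The two runs agree until then. ∎

**The case $s=0$.** Let $f$ be quadratic. At a minimizer $W$ of $\Phi$ on $\mathbb S$, the function $|\cdot|/|W|$ touches $\|\cdot\|$ from above. Its gradient $HW/|W|^2$ is therefore a subgradient of $\|\cdot\|$ at $W$, so $W\in\mathcal C$. Components at this lowest level are stable by definition.

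In Step 1 of Appendix C.2, add an interval $I$ above $\min\Phi$ and below all other critical values. For small $\epsilon$, every run with $E^0$ in the open cone $\{\Phi<\max I\}$ is then trapped near a stable component. That step and the proof of (1) above do not use $s>0$.

### C.5 Proof of Theorem 4.4

Here $k_0=0$, $G^k=\nabla f(X^k)$ and $h/\chi\le\gamma_k\le h$. Drop the index, and put $q=1-\sigma_2(W)$ and $\psi=\psi(G)$. Von Neumann's trace inequality gives $\langle G,W\rangle\le(1-q\psi)\|G\|_\star$, so
$$
\Gamma(W)\ge q\psi .
$$

Let $(u_1,v_1)$ and $(u_2,v_2)$ be the first two singular pairs of $W$, and let $B=u_1v_2^\top+u_2v_1^\top$. For $\phi\in[0,\pi/2]$, test $W+\gamma s\zeta$ against the two matrices
$$
(u_1\cos\phi\pm u_2\sin\phi)(v_1\cos\phi\pm v_2\sin\phi)^\top
$$
and keep the larger value. The terms linear in $\zeta$ have mean zero. Conditionally on the past,
$$
\mathbb E\|W+\gamma s\zeta\|\ge1-q\sin^2\phi+\gamma s\sin\phi\cos\phi\;\mathbb E|\langle B,\zeta\rangle| .
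$$
Choose $\sin^2\phi=\gamma\psi/2$, so that $\cos\phi\ge1/2$. Since $\|B\|_F=\sqrt2$, Assumption 4.1 gives
$$
\mathbb EN_k\le\tfrac12\gamma q\psi-\tfrac12as\gamma^{3/2}\sqrt\psi .
$$
In (11), the first term is cancelled by $-\frac12\gamma\Gamma$. Taking full expectations,
$$
\mathbb E\Phi(W^{k+1})\le\mathbb E\Phi(W^k)-\tfrac12as\,(h/\chi)^{3/2}\,\mathbb E\sqrt{\psi(G^k)}+24\omega h .
$$
Summing over $k<K$ and using $\frac12\ln\mu\le\Phi\le\frac12\ln L$ proves the theorem. ∎
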